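# Sharp Eigenvalue Calibration Inequalities for Semantic Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum eigenvalue of a density matrix of semantic embeddings serves as a confidence score for large language models. Gruber et al. (2026) proved that, under matrix calibration, this score bounds from above the eigenvalue observed conditionally on the score. Their inequality is one-sided, and its gap can approach one. We identify it as the first level of a two-sided hierarchy whose $k$-th level uses $k$ reference answers. Under an assumption strictly weaker than matrix calibration, the hierarchy closes at rate $k^{-2}$. Without any assumption, it closes at rate $k^{-1}$. From $n$ questions, the eigenvalue calibration error can be estimated at rate $k^{-1}+(k\log n)^{-1/2}+n^{-1/2}$. All three rates are optimal, and no constant depends on the embedding dimension.

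## 1 Introduction

A large language model (LLM) and an embedding model together assign a density matrix to each question. Its maximum eigenvalue $\Lambda$ measures how strongly the generated answers concentrate on one semantic direction. To trust this number, one must compare it with the corresponding eigenvalue of the reference answers.

The Eigenvalue Calibration Inequality of Gruber et al. (2026, Theorem 1) makes this comparison for a matrix calibrated predictor. The two eigenvalues agree if one conditions on the whole predicted matrix. If one conditions only on $\Lambda$, as an ordinary reliability diagram does, the observed eigenvalue is at most $\Lambda$.

The first statement conditions on a high-dimensional object, and the second can be nearly vacuous. For example, take $p$ equally likely questions with mutually orthogonal answers, and a model that always answers correctly. The predicted eigenvalue is $1$, while the observed eigenvalue is $1/p$.

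We show that a sharp two-sided statement is possible while conditioning on the scalar $\Lambda$ alone. The missing information lies in the agreement between repeated reference answers. In the example, two answers to the same question always coincide, which certifies the eigenvalue $1$.

Our **contributions** are the following.

- In Section 3, we prove a two-sided calibration inequality of optimal width $\Theta(k^{-2})$. It has a weaker hypothesis than the theorem of Gruber et al. and implies both of its eigenvalue conclusions. For arbitrary predictors, the optimal width is $\Theta(k^{-1})$.
- In Section 4, we construct an estimator of the maximum eigenvalue whose bias and variance are bounded independently of the dimension. It yields a dimension-free Jackson theorem for $\lambda_{\max}$.
- In Section 5, we determine the minimax rate for eigenvalue reliability diagrams for all numbers of questions and answers. The lower bound shows that repeated answers are necessary.

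## 2 Background

We fix notation and review the work that our results build on. Throughout, $C$ and $c$ are positive absolute constants whose values may change between occurrences.

**Density matrices and eigenvalues.** Let $\mathbb H_p^\Delta$ be the set of symmetric positive semi-definite $p\times p$ matrices of unit trace, with $p\ge2$. A question $X$ has a reference answer with embedding $Y\in\mathbb R^p$, where $\|Y\|_2=1$. Write $\mathbb D_{Y\mid W}=\mathbb E[YY^\top\mid W]$. For a predictor $d$ with values in $\mathbb H_p^\Delta$, set

$$D=d(X),\qquad R=\mathbb D_{Y\mid D},\qquad \Lambda=\lambda_{\max}(D),\qquad \Lambda^*=\lambda_{\max}(R).$$

**Matrix calibration.** The predictor is *matrix calibrated* if $R=D$ almost surely. Gruber et al. (2026) derive this property from canonical calibration and show that it implies

$$\Lambda^*=\Lambda\qquad\text{and}\qquad\lambda_{\max}(\mathbb D_{Y\mid\Lambda})\le\Lambda\qquad\text{a.s.}\tag{1}$$

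They propose plotting the reliability curve $\operatorname{rel}(\Lambda)=\mathbb E[\Lambda^*\mid\Lambda]$. They approximate it by clustering, without an error guarantee.

**Repeated labels.** Calibration with two labels per input is due to Johnson et al. (2024). Ahdritz et al. (2025) use $k$ labels and recover the whole mixture of label distributions at rate $k^{-1/2}$, with a constant depending on the number of classes. Our hierarchy adapts their idea to density matrices.

For $n$ coins tossed $k$ times each, the law of the biases can be learned in Wasserstein distance at the optimal rate $1/k$ when $k=O(\log n)$ (Tian et al., 2017). Vinayak et al. (2019) obtain the optimal rate $(k\log n)^{-1/2}$ for $\log n\lesssim k\lesssim n^{2/9-\epsilon}$, and sketch an alternative based on local moment matching (Han et al., 2018). Lee and Kennedy (2026) and Li and Yang (2026) study related problems with binary outcomes. In our problem the unknown parameter is a matrix of arbitrary size whose eigenbasis varies with the question.

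**Polynomial approximation.** Multivariate Jackson theorems (see Musco et al., 2024) approximate Lipschitz functions in degree $k$ with error $O(1/k)$, but their constants grow with the dimension. Drucker and de Wolf (2011) derive the univariate theorem from a quantum estimation algorithm. Our construction is in that spirit, although it uses no quantum result. Related quantum algorithms estimate a maximum phase (Mande and de Wolf, 2023) and an operator norm distance (Liu et al., 2026), the latter with $\tilde O(\epsilon^{-3/2})$ queries at accuracy $\epsilon$.

We write $T_\ell$ for the Chebyshev polynomials. The normalised Fejér kernel is

$$K_\ell(\varphi)=\left(\frac{\sin(\ell\varphi/2)}{\ell\sin(\varphi/2)}\right)^2=\sum_{|j|<\ell}\frac{\ell-|j|}{\ell^2}\cos(j\varphi)\in[0,1].$$

We use the dual form of Bernstein's theorem on approximating $|x|$ (Cai and Low, 2011, Lemma 1). There is $c_0>0$ such that, for each $m\ge1$, some probability measures $\nu_0,\nu_1$ on $[-1,1]$ have the same moments up to order $m$ and satisfy

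$$\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c_0/m.\tag{2}$$

Finally, $W_1(P,Q)$ is the supremum of $\int f\,d(P-Q)$ over 1-Lipschitz functions $f$. For signed measures of total mass one on $[0,1]$, it equals the $L^1$ distance between their distribution functions.

## 3 Two-Sided Eigenvalue Calibration

We first extend the conditional density matrix to several answers.

> **Density matrices of repeated answers.** Given $D$, let $Y_1,\dots,Y_k$ be independent draws from the conditional law of $Y$. Define
> $$\mathbb D^{(k)}_{Y\mid\Lambda}=\mathbb E\big[Y_1Y_1^\top\otimes\cdots\otimes Y_kY_k^\top\mid\Lambda\big]=\mathbb E\big[R^{\otimes k}\mid\Lambda\big].$$

This matrix is defined for every distribution of $(X,Y)$, and it equals $\mathbb D_{Y\mid\Lambda}$ when $k=1$.

**Definition 1 (Eigenvalue Bounds and Tensor Calibration).** For a given value of $\Lambda$, let $\Pi_k$ be the set of probability measures $\pi$ on $\mathbb H_p^\Delta$ with $\int\rho^{\otimes k}\,d\pi(\rho)=\mathbb D^{(k)}_{Y\mid\Lambda}$. The **lower and upper eigenvalues of order $k$** are

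$$L_k=\min_{\pi\in\Pi_k}\int\lambda_{\max}\,d\pi,\qquad U_k=\max_{\pi\in\Pi_k}\int\lambda_{\max}\,d\pi.$$

The predictor is **tensor calibrated of order $k$** if $\mathbb D^{(k)}_{Y\mid\Lambda}=\mathbb E[D^{\otimes k}\mid\Lambda]$ almost surely.

The set $\Pi_k$ is weakly compact and contains the conditional law of $R$ given $\Lambda$. Taking partial traces shows that $\Pi_{k+1}\subseteq\Pi_k$. It also shows that all members of $\Pi_k$ give the same integral to any polynomial of degree at most $k$ in the entries of $\rho$. Therefore

$$\lambda_{\max}(\mathbb D_{Y\mid\Lambda})=L_1\le L_2\le\dots\le\operatorname{rel}(\Lambda)\le\dots\le U_2\le U_1=1.\tag{3}$$

The first equality follows from Jensen's inequality, which a point mass attains. The last follows from the spectral decomposition. In this notation, the inequality in (1) reads $L_1\le\Lambda$. Our main result controls every further level from both sides.

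**Theorem 1 (Sharp Eigenvalue Calibration Inequality).** *A matrix calibrated predictor is tensor calibrated of every order. If $d$ is tensor calibrated of order $k\ge2$, then almost surely*

$$\max\Big\{\lambda_{\max}(\mathbb D_{Y\mid\Lambda}),\ \Lambda-\frac C{k^2}\Big\}\le L_k\le\Lambda\le U_k\le\Lambda+\frac1{(k-1)^2}\tag{4}$$

*and*

$$\mathbb E\big[\,|\Lambda^*-\Lambda|\ \big|\ \Lambda\big]\le\frac C{k^2}.\tag{5}$$

*Both sides of (4) have the optimal order. For each $k\ge2$, some matrix calibrated predictor with $p=3k^2$ has $L_k\le\Lambda-1/(18k^2)$, and some matrix calibrated predictor with $p=3$ has $U_k\ge\Lambda+1/(45k^2)$.*

All proofs are in Appendix A. Theorem 1 contains both parts of (1): the inequality is part of (4), and the identity follows from (5) as $k\to\infty$.

Its hypothesis is strictly weaker than matrix calibration. Cyclically permuting the reference answers in the introductory example destroys matrix calibration but preserves tensor calibration of every order. Thus (5) recovers the identity in (1), up to $O(k^{-2})$, from a hypothesis that conditions on one scalar.

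The difficult bound is $L_k\ge\Lambda-C/k^2$. It requires a polynomial that detects one eigenvalue at $\Lambda$ among up to $1/\Lambda$ slightly smaller ones. Suppressing all the smaller ones in a single step would cost a logarithmic factor. We avoid this by alternating amplification and error reduction, an idea that Høyer et al. (2003) introduced for quantum search.

Give the variable $m_r$ weight $r$, and let weights add within a monomial. A polynomial in $m_1,m_2,\dots$ has **size at most $w$** if every monomial has weight at most $w$ and the absolute values of its coefficients sum to at most $e^w$.

**Lemma 1 (Amplification).** *There is an absolute constant $A\ge1$ with the following property. For each $t\in(0,1]$ and integer $s\ge1$, there is a polynomial $B_{t,s}$ of size at most $As/\sqrt t$ such that, whenever $m_r=\mathbb E V^r$ for a random variable $V\in[0,1]$:*

1. *$0\le B_{t,s}\le1$;*
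2. *$B_{t,s}\le e^{-s}$ if $V\le1/8$ almost surely;*
3. *$B_{t,s}\ge1-e^{-s}$ if $\mathbb P(V\ge1/4)\ge t$.*

We apply the lemma to a density matrix $\rho$ and a function $u$ by letting $V=u(\lambda_i)$, where the index $i$ is drawn with probability equal to the eigenvalue $\lambda_i$. Then

$$m_r=\operatorname{tr}[\rho\,u(\rho)^r].\tag{6}$$

A diagnostic must also work for uncalibrated models. For these, the hierarchy converges to the reliability curve at a slower rate.

**Theorem 2 (Eigenvalue Inequality without Calibration).** *For every predictor, every $k\ge1$ and any $\pi,\pi'\in\Pi_k$, the laws of $\lambda_{\max}$ under $\pi$ and $\pi'$ are within $C/k$ in $W_1$. In particular, almost surely*

$$L_k\le\operatorname{rel}(\Lambda)\le U_k\le L_k+C/k.$$

*For every $p\ge2$ and $k\ge1$, some predictor and distribution have $U_k-L_k\ge c/k$.*

In practice, repeated answers are collected for the same question $X$. This agrees with conditioning on $D$ when $d$ is injective. Otherwise one may define $R$ and the repeated answers by conditioning on $X$. All our results, except the first sentence of Theorem 1, then hold with the same proofs.

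## 4 Estimating the Maximum Eigenvalue

In this section, $Y_1,Y_2,\dots$ are independent with an unknown law $\mu$ on the unit sphere. Put $P_j=Y_jY_j^\top$ and $\rho=\mathbb E P_1$. The maximum eigenvalue of the average of $P_1,\dots,P_k$ can have bias of order $k^{-1/2}$. To reduce it, we allow an estimator to put signed weights on its outputs.

**Definition 2 (Admissible Rule).** Let $h\in(0,1]$. An **$h$-admissible rule on $N$ answers** is a finite family of bounded statistics $S_z(Y_1,\dots,Y_N)$ such that, for every $\mu$, the numbers $w_z=\mathbb E S_z$ form a probability vector and

$$\Big\|\sum_z|S_z|\Big\|_{L^2}\le e^{hN}.$$

We call $w_z$ the probability of output $z$.

The basic statistic comes from a stochastic Chebyshev recurrence. Products of independent samples were used to estimate spectral moments by Kong and Valiant (2017). De Sa et al. (2018) analysed stochastic three-term recurrences for principal component analysis.

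**Lemma 2 (Stable Chebyshev Moments).** *Let $h\in(0,1]$, $M_0=I$, $M_1=I-hP_1/2$ and $M_{j+1}=(2I-hP_{j+1})M_j-M_{j-1}$. Then $Q_j=Y_{j+1}^\top M_jY_{j+1}$ satisfies*

$$\mathbb E Q_j=\operatorname{tr}[\rho\,T_j(I-h\rho/2)],\qquad\mathbb E Q_j^2\le\tfrac43e^{hj}.$$

Together with Lemma 1, this gives a test for the position of the maximum eigenvalue.

**Lemma 3 (Eigenvalue Test).** *Let $h\in(0,1]$, $\delta>0$ and $[a,a+3\delta]\subseteq[0,1]$. There is an $h$-admissible rule on at most $C/(\delta\sqrt h)$ answers with outputs "low" and "high" such that:*

1. *"low" has probability at least $3/4$ if $\lambda_{\max}(\rho)\le a+\delta$;*
2. *"high" has probability at least $3/4$ if $\lambda_{\max}(\rho)\in[a+2\delta,a+3\delta]$.*

*For $h=1$, the output probabilities are polynomials in $\rho$ of degree at most the number of answers.*

Admissible rules can be composed like ordinary randomised procedures, by multiplying their statistics along each branch. This is the sense in which the following search is carried out.

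> **Algorithm 1: Signed eigenvalue search with $m$ stages.**
> 1. Start with the interval $[0,1]$.
> 2. For $i=1,\dots,m$, apply Lemma 3 to the current interval $8(m-i+1)$ times, each time on fresh answers. If the majority is "high", remove the lowest third. Otherwise remove the highest third.
> 3. Output the left endpoint of the final closed interval.

**Proposition 1 (Bias–Variance Trade-off).** *For every $k\ge1$ and $h\in(0,1]$, Algorithm 1 with a suitable $m$ is an $h$-admissible rule on $k$ answers such that, for every $\mu$,*

$$\sum_z w_z\,|z-\lambda_{\max}(\rho)|\le\frac C{k\sqrt h}.$$

*For $h=1$, each $w_z$ is a polynomial in $\rho$ of degree at most $k$.*

In particular, for $h=1$ and any 1-Lipschitz $f$, the polynomial $\sum_z f(z)w_z(\rho)$ approximates $f(\lambda_{\max}(\rho))$ within $C/k$ on all of $\mathbb H_p^\Delta$, for every $p$.

## 5 Optimal Reliability Diagrams for Eigenvalues

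Suppose that we observe $n$ independent copies of $(D,Y_1,\dots,Y_k)$. Let $P$ be the joint law of $(\Lambda,\Lambda^*)$. The quantities of interest have the form $\int\phi\,dP$. The choice $\phi(x,z)=|z-x|$ gives the eigenvalue calibration error $\mathbb E|\Lambda^*-\Lambda|$. The choice $\phi(x,z)=z\,\mathbf 1\{x\in I\}$ gives the height of the reliability diagram on a bin $I$, multiplied by the mass of the bin.

**Theorem 3 (Minimax Rate).** *For $n\ge2$ and $k\ge1$, let*

$$\varepsilon_{n,k}=\frac1k+\frac1{\sqrt{k\log n}}+\frac1{\sqrt n}.$$

*There is an estimator $\hat P$, a signed measure of mass one that uses $D$ only through $\Lambda$, with the following guarantees for every $p$, predictor and distribution. For each measurable $\phi:[0,1]^2\to[-1,1]$ that is 1-Lipschitz in its second argument,*

$$\mathbb E\Big|\int\phi\,d\hat P-\int\phi\,dP\Big|\le C\varepsilon_{n,k}.$$

*The expected $W_1$ distance between the second marginal of $\hat P$ and the law of $\Lambda^*$ is also at most $C\varepsilon_{n,k}$.*

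*Conversely, for every $p\ge2$, any estimator of $\mathbb E|\Lambda^*-\Lambda|$ or of $\mathbb E\Lambda^*$ has worst-case mean absolute error at least $c\,\varepsilon_{n,k}$. This holds even if the estimator knows $d$ and sees the questions.*

The maximum eigenvalue in any dimension can therefore be learned at the rate known for a population of coins, with no restriction relating $k$ and $n$.

For $k=1$, the lower bound is a positive constant for every $n$. Hence no method with one answer per question, including the clustering method of Gruber et al. (2026), is uniformly consistent without further distributional assumptions.

The theorem also applies to classification. For one-hot $Y$ and conditioning on $X$, the quantity $1-\mathbb E\Lambda^*$ is the Bayes error. Our lower bound uses one-hot targets, so $\varepsilon_{n,k}$ is the minimax rate for estimating the Bayes error with any number of classes. The binary plug-in estimator studied by Ishida et al. (2023) and Ushio et al. (2026) has worst-case bias of order $k^{-1/2}$.

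## 6 Conclusion

We extended the Eigenvalue Calibration Inequality to a two-sided hierarchy and determined its worst-case width, with and without calibration. We also determined the sample complexity of the resulting reliability diagrams. None of the upper bounds depends on the embedding dimension. The results are theoretical and concern only the maximum eigenvalue. The constants in the amplification step are large, and we have not optimised them or evaluated the estimator empirically.

# Appendix

## A Missing Proofs

The proofs follow the order of the statements. Lemmas 1–3 and Proposition 1 do not rely on any of the theorems.

### A.1 Proof of Theorem 1

If $R=D$, then $\mathbb E[R^{\otimes k}\mid\Lambda]=\mathbb E[D^{\otimes k}\mid\Lambda]$, which is the first claim.

Now assume tensor calibration of order $k$. For almost every value of $\Lambda$, the conditional law $\pi_0$ of $D$ belongs to $\Pi_k$ and is supported on $\{\lambda_{\max}=\Lambda\}$. Fix such a value, which is positive. Then $L_k\le\Lambda\le U_k$. We show that every $\pi\in\Pi_k$ satisfies

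$$\int(\lambda_{\max}-\Lambda)_+\,d\pi\le\frac1{(k-1)^2},\qquad\int(\Lambda-\lambda_{\max})_+\,d\pi\le\frac C{k^2}.\tag{7}$$

Together with (3), this gives (4). Taking $\pi$ to be the conditional law of $R$ gives (5).

**Upper deviations.** Let $\ell=k-1$ and

$$g(x)=\frac{x\,\big(1+T_\ell(2x/\Lambda-1)\big)}{2\ell^2}.$$

This polynomial has degree $k$, and $0\le g(x)\le x/\ell^2$ on $[0,\Lambda]$. For $y\ge1$, convexity gives $T_\ell(y)\ge1+\ell^2(y-1)$. So for $x\ge\Lambda$ we have $g(x)\ge x(x/\Lambda-1)\ge x-\Lambda$. Consequently,

$$\int(\lambda_{\max}-\Lambda)_+\,d\pi\le\int\operatorname{tr}g(\rho)\,d\pi=\int\operatorname{tr}g(\rho)\,d\pi_0\le\ell^{-2}.$$

**Lower deviations.** Fix $0<\delta\le\Lambda$ and let $\ell=\lceil\sqrt{8\Lambda/\delta}\,\rceil\le4\sqrt{\Lambda/\delta}$. The identity $u(\Lambda\cos^2(\varphi/2))=K_\ell(\varphi)$ defines a polynomial $u$ of degree $\ell-1$. It maps $[0,\Lambda]$ into $[0,1]$, has $u(\Lambda)=1$, and satisfies

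$$u(x)\le\frac{\Lambda}{\ell^2(\Lambda-x)}\le\frac18\qquad(0\le x\le\Lambda-\delta).$$

Put $s=\lfloor k\sqrt\delta/(8A)\rfloor$ and suppose first that $s\ge1$. Let $F(\rho)$ be $B_{\Lambda,s}$ evaluated at (6). Each $m_r$ has degree at most $r\ell$ in $\rho$. Hence $F$ has degree at most $\ell As/\sqrt\Lambda\le k/2$.

Lemma 1 applies whenever $\lambda_{\max}(\rho)\le\Lambda$. It gives $0\le1-F\le e^{-s}$ on the support of $\pi_0$, and $1-F\ge1-e^{-1}$ on $\{\lambda_{\max}\le\Lambda-\delta\}$. The polynomial $(1-F)^2$ is nonnegative everywhere and has degree at most $k$. Therefore

$$(1-e^{-1})^2\,\pi(\lambda_{\max}\le\Lambda-\delta)\le\int(1-F)^2\,d\pi=\int(1-F)^2\,d\pi_0\le e^{-2s}.$$

Thus $\pi(\lambda_{\max}\le\Lambda-\delta)\le3e^{-2s}$, which also holds trivially for $s=0$. Integrating over $\delta$ completes (7):

$$\int(\Lambda-\lambda_{\max})_+\,d\pi\le3e^2\int_0^\infty e^{-k\sqrt\delta/(4A)}\,d\delta=\frac{96e^2A^2}{k^2}.$$

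**Optimality.** We use the nodes of the dual polynomial of Špalek (2008). Let $\mathcal N=\{0,1,4,\dots,k^2\}\cup\{2\}$ and $\omega_x=\prod_{y\in\mathcal N\setminus\{x\}}(x-y)^{-1}$. These are the weights of a divided difference on $k+2$ nodes, so they annihilate all polynomials of degree at most $k$. Direct computation gives

$$|\omega_0|=\frac1{2(k!)^2},\qquad|\omega_{j^2}|=\frac2{(k-j)!\,(k+j)!\,|j^2-2|}\le\frac{4|\omega_0|}{|j^2-2|}\quad(1\le j\le k).$$

Since $\sum_{j\ge1}|j^2-2|^{-1}\le1+\frac12+\sum_{j\ge3}\frac1{j(j-1)}=2$, we have $\sum_{x\ne2}|\omega_x|\le9|\omega_0|$.

The positive and negative parts of $\omega$ have equal mass. One of them omits the node $2$, so this mass is at most $9|\omega_0|$. Normalising them gives probability measures $\nu,\nu'$ on $\mathcal N$ with equal moments up to order $k$, with $\nu(\{0\})=0$ and $\nu'(\{0\})\ge1/9$.

Put $q=k^2$. For the upper side, map $N\in\mathcal N$ to

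$$\rho=\operatorname{diag}\Big(\frac25,\ \frac25-\frac{N-1}{5q},\ \frac15+\frac{N-1}{5q}\Big).$$

This matrix is affine in $N$, so $\mathbb E\rho^{\otimes k}$ is the same under $\nu$ and $\nu'$. Its maximum eigenvalue is $2/5$ for $N\ge1$ and $2/5+1/(5q)$ for $N=0$.

For the lower side, given $N$, draw $b\in\{0,1\}^q$ uniformly among vectors with $N$ ones. Let $\rho$ be diagonal with entries $b_1/q,\dots,b_q/q$, followed by $2q$ entries equal to $(1-\sum_ib_i/q)/(2q)$. A product of $j$ distinct coordinates of $b$ has conditional mean $\binom Nj/\binom qj$, a polynomial of degree $j$ in $N$. This is the symmetrisation of Minsky and Papert (1969). Hence $\mathbb E\rho^{\otimes k}$ is again the same under $\nu$ and $\nu'$. The maximum eigenvalue is $1/q$ for $N\ge1$ and $1/(2q)$ for $N=0$.

In either case, let $X$ be the matrix $\rho$ generated from $N\sim\nu$. Let $d(X)=X$, and let $Y$ be the basis vector $e_i$ with probability $X_{ii}$. This predictor is matrix calibrated and $\Lambda$ is constant. The law generated from $\nu'$ belongs to $\Pi_k$ and gives the gaps $1/(45q)$ and $1/(18q)$, respectively. ∎

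### A.2 Proof of Lemma 1

Let $\operatorname{Maj}_{N,\gamma}(v)=\mathbb P(\operatorname{Bin}(N,v)\ge\gamma N)$. This polynomial maps $[0,1]$ into itself, has degree at most $N$, and has absolute coefficient sum at most $3^N$. By Hoeffding's inequality, it is at most $e^{-2N\eta^2}$ for $v\le\gamma-\eta$ and at least $1-e^{-2N\eta^2}$ for $v\ge\gamma+\eta$.

**Error reduction.** Define

$$f_j=\mathbb E\prod_{i=1}^j\operatorname{Maj}_{384i,\,3/16}(V).$$

Each $f_j$ is a fixed linear form in the moments of $V$, and $1\ge f_1\ge f_2\ge\dots\ge0$. The $i$-th factor has error at most $e^{-3i}\le20^{-i}$ on $[0,1/8]$ and on $[1/4,1]$. So $f_j\le20^{-j}$ in case 2, and $f_j\ge18t/19\ge t/2$ in case 3.

**Amplification.** Set

$$a_0=1,\qquad x_j=a_{j-1}f_j,\qquad a_j=a_{j-1}(3-4x_j)^2.$$

The identity $1-x(3-4x)^2=(1-x)(1-4x)^2$ shows that $x\mapsto x(3-4x)^2$ maps $[0,1]$ into itself. Since $0\le x_{j+1}\le a_jf_j=x_j(3-4x_j)^2$, induction gives $x_j\in[0,1]$ and $a_j\le9^j$.

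Let $J$ be the least integer with $9^{1-J}\le t/2$, so that $3^J\le13/\sqrt t$. Define

$$G=1-\prod_{j=1}^J(1-x_j)\in[0,1].$$

In case 2, $G\le\sum_j9^{j-1}20^{-j}\le1/11$. In case 3,

$$x_J=9^{J-1}f_J\prod_{j<J}\Big(1-\frac{4x_j}3\Big)^2\ge1-\frac83\sum_{j<J}x_j.$$

Here we used $9^{J-1}f_J\ge1$ and $\prod(1-y_j)^2\ge1-2\sum y_j$ for $y_j\ge0$. The latter is the usual product inequality when all $y_j\le1$, and its right side is negative otherwise. It follows that $\sum_{j\le J}x_j\ge3/8$, so $G\ge1-e^{-3/8}>3/10$.

The polynomial $B_{t,s}=\operatorname{Maj}_{50s,\,1/5}(G)$ therefore has properties 1–3.

**Size.** Size bounds add under multiplication. If $F$ has size at most $w$, then $1-F$ and $3-4F$ have size at most $w+2$, and $\operatorname{Maj}_{N,\gamma}(F)$ has size at most $N(w+2)$.

The form $f_j$ has size at most $384j(j+1)\le768\cdot2^j$. Hence $a_j$ has size at most $\sigma_j$, where $\sigma_0=0$ and

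$$\sigma_j=3\sigma_{j-1}+1536\cdot2^j+4.$$

Dividing by $3^j$ and summing gives $\sigma_j\le C3^j$. Thus $G$ has size at most $C3^J$, and $B_{t,s}$ has size at most $As/\sqrt t$ for an absolute constant $A$. ∎

### A.3 Proof of Theorem 2

Apply Proposition 1 with $h=1$. Draw $\rho\sim\pi$, and then draw $Z=z$ with probability $w_z(\rho)$. This coupling has $\mathbb E|Z-\lambda_{\max}(\rho)|\le C/k$. Each $w_z$ has degree at most $k$, so the law of $Z$ is the same for all $\pi\in\Pi_k$. The triangle inequality for $W_1$ gives the first claim, and (3) then gives the displayed inequalities.

For optimality, use the predictor

$$d(x)=v_xv_x^\top,\qquad v_x=(\cos x,\sin x,0,\dots,0)^\top,\qquad x\in[-1,1].\tag{8}$$

It is injective and has $\Lambda=1$. Take $\nu_0,\nu_1$ from (2) with $m=k$. Let $X\sim\nu_0$, and let $Y=e_1$ with probability $(1+X)/2$ and $Y=e_2$ otherwise. Then $R$ is affine in $X$ and $\Lambda^*=(1+|X|)/2$. The images of $\nu_0$ and $\nu_1$ under this affine map both belong to $\Pi_k$. Hence $U_k-L_k\ge c_0/(2k)$. ∎

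### A.4 Proof of Lemma 2

Put $H=I-h\rho/2$. By independence, $\mathbb EM_j$ obeys the Chebyshev recurrence, so $\mathbb EM_j=T_j(H)$. This gives the mean of $Q_j$.

Using the Frobenius inner product, define

$$\mathcal E(M,M')=\|M\|_F^2+\|M'\|_F^2-2\langle M,HM'\rangle=\|M-HM'\|_F^2+\langle M',(I-H^2)M'\rangle.$$

The first expression shows that $\mathcal E$ is symmetric. The matrix $I-H^2=h\rho-h^2\rho^2/4$ dominates both $\frac34h\rho$ and $h(\rho-\rho^2)$. The recurrence can be written as

$$M_{j+1}-HM_j=(HM_j-M_{j-1})-h(P_{j+1}-\rho)M_j.$$

The last term is conditionally centred, and $\mathbb E(P_{j+1}-\rho)^2=\rho-\rho^2$. Therefore

$$\begin{aligned}\mathbb E[\mathcal E(M_{j+1},M_j)\mid Y_1,\dots,Y_j]&=\mathcal E(M_{j-1},M_j)+h^2\langle M_j,(\rho-\rho^2)M_j\rangle\\&\le(1+h)\,\mathcal E(M_{j-1},M_j).\end{aligned}$$

Initially, $\mathbb E\,\mathcal E(M_1,M_0)\le h^2/4+h\le h(1+h)$. By symmetry and induction, $\mathbb E\,\mathcal E(M_{j-1},M_j)\le h(1+h)^j$ for $j\ge1$. Since $Y_{j+1}$ is a unit vector independent of $M_j$,

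$$\mathbb EQ_j^2\le\mathbb E\|M_j^\top Y_{j+1}\|_2^2=\mathbb E\langle M_j,\rho M_j\rangle\le\frac4{3h}\,\mathbb E\,\mathcal E(M_{j-1},M_j)\le\frac43e^{hj}.$$

The case $j=0$ is immediate because $Q_0=1$. ∎

### A.5 Proof of Lemma 3

Put $t=a+2\delta$ and $\kappa=1/(\delta\sqrt h)\ge3$.

**Case 1: $t\ge\delta^2/h$.** Define $\theta(x)=\arccos(1-hx/2)$ on $[0,1]$. It takes values in $[0,\pi/3]$ and has derivative $\sqrt{h/(4x-hx^2)}$, so it is increasing and concave. For $\Delta=\theta(t)-\theta(t-\delta)$, concavity gives

$$\frac{\delta\sqrt h}{2\sqrt t}\le\Delta\le\frac{\theta(t)}2\le\frac\pi6,\qquad\theta(t+\delta)-\theta(t)\le\Delta.$$

Let $\ell=\lceil4/\Delta\rceil$. Then $4\le\ell\Delta\le4.53$ and $\ell\le10\kappa\sqrt t$. With $\theta_0=\theta(t)+\Delta/2$, set

$$u(x)=\tfrac12K_\ell(\theta_0-\theta(x))+\tfrac12K_\ell(\theta_0+\theta(x))\in[0,1].$$

If $x\in[t,t+\delta]$, then $\ell|\theta_0-\theta(x)|/2\le1.14$. The bound $(\sin y)/y\ge1-y^2/6$ gives

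$$u(x)\ge\tfrac12(1-1.14^2/6)^2>\tfrac14.$$

If $x\le t-\delta$, then both angles $\theta_0\pm\theta(x)$ lie in $[3\Delta/2,\pi]$. Since $\sin y\ge0.97y$ on $[0,\pi/8]$,

$$u(x)\le\big(\ell\sin(3\Delta/4)\big)^{-2}\le2.91^{-2}<\tfrac18.$$

Let $F(\rho)$ be $B_{t,2}$ evaluated at (6). By Lemma 1, $F(\rho)\in[0,1]$ for every $\rho$. It is at most $e^{-2}<1/4$ in the low case and at least $1-e^{-2}$ in the high case. It remains to estimate $F$ without bias.

The function $u$ is a cosine polynomial in $\theta(x)$ of degree less than $\ell$, with absolute coefficient sum at most one. So $u^r$ is a cosine polynomial of degree less than $r\ell$ with the same coefficient bound. Since $\cos(j\theta(x))=T_j(1-hx/2)$, Lemma 2 gives an unbiased estimator of $m_r$ on $r\ell$ answers with $L^2$ norm at most $2e^{hr\ell}$.

Let $w=2A/\sqrt t$. Estimate each monomial of $B_{t,2}$ by multiplying these estimators on disjoint blocks of answers. A monomial has at most $w$ factors and needs at most $w\ell$ answers. Different monomials may share answers. By the triangle inequality, the resulting unbiased estimator $S$ of $F$ has $\|S\|_{L^2}\le e^w2^we^{hw\ell}$.

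Set $S_{\rm high}=S$ and $S_{\rm low}=1-S$. We have $w\ell\le20A\kappa$, and the case assumption gives $1\le1/\sqrt t\le h\kappa$. Hence

$$\big\||S_{\rm high}|+|S_{\rm low}|\big\|_{L^2}\le3e^{2w+hw\ell}\le e^{(2+24A)h\kappa}.$$

This is an $h$-admissible rule on $\lceil(2+24A)\kappa\rceil$ answers, some of which are unused. The polynomial $F$ has degree at most $w\ell$. For $h=1$, Case 1 always applies because $t\ge2\delta\ge\delta^2$, which proves the last claim of the lemma.

**Case 2: $t<\delta^2/h$.** Let $N=\lceil20\kappa\rceil$ and $\hat\rho=N^{-1}\sum_{i\le N}P_i$. Output "high" exactly when $\lambda_{\max}(\hat\rho)\ge a+3\delta/2$. The indicators of the two outputs form an admissible rule.

The matrices $Z_i=P_i-\rho$ are independent and centred, have operator norm at most one, and satisfy $\mathbb EZ_i^2=\rho-\rho^2$. Expand the fourth power and use $\operatorname{tr}(Z_1Z_2Z_1Z_2)\le\operatorname{tr}(Z_1^2Z_2^2)$ to obtain

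$$\mathbb E\operatorname{tr}(\hat\rho-\rho)^4\le\frac1{N^3}+\frac{3\operatorname{tr}[(\rho-\rho^2)^2]}{N^2}\le\frac1{N^3}+\frac{3\lambda_{\max}(\rho)}{N^2}.$$

In both the low and the high case, $\lambda_{\max}(\rho)\le3t/2<3\delta^2/(2h)$. Also $h<\delta^2/t\le\delta$. The right side is therefore at most $\delta^4(1/8000+9/800)<\delta^4/64$. An incorrect output requires $\|\hat\rho-\rho\|_{\rm op}\ge\delta/2$. By Markov's inequality, this has probability at most $1/4$. ∎

### A.6 Proof of Proposition 1

**Composition.** Let $(S_z)$ be admissible on $N_1$ answers. For each $z$, let $(S^z_{z'})_{z'}$ be admissible on $N_2$ fresh answers. The products $S_zS^z_{z'}$ have expectations $w_zw^z_{z'}$, which are the probabilities of an ordinary two-stage procedure. Conditioning on the first block and applying Minkowski's inequality gives

$$\Big\|\sum_{z,z'}|S_zS^z_{z'}|\Big\|_{L^2}\le e^{hN_2}\Big\|\sum_z|S_z|\Big\|_{L^2}\le e^{h(N_1+N_2)}.$$

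Merging outputs by summing their statistics preserves admissibility, and so does adding unused answers. All three operations also preserve the property that output probabilities are polynomials of degree at most the number of answers. We may therefore analyse Algorithm 1 as an ordinary randomised algorithm.

**Error.** Before stage $i$, the interval has length $(2/3)^{i-1}$. Suppose that it contains $\lambda_{\max}(\rho)$. The eigenvalue can be removed only if it lies in an outer third and at least half of the tests are wrong. By Lemma 3 and Hoeffding's inequality, this has probability at most $e^{-(m-i+1)}\le2^{-(m-i+1)}$.

If the eigenvalue is first removed at stage $i$, the final error is at most $(2/3)^{i-1}$. The expected error is thus at most

$$(2/3)^m+\sum_{i=1}^m2^{-(m-i+1)}(2/3)^{i-1}\le4(2/3)^m.$$

**Number of answers.** For an absolute constant $C_1$, the algorithm uses at most

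$$\frac C{\sqrt h}\sum_{i=1}^m(m-i+1)(3/2)^i\le\frac{C_1(3/2)^m}{\sqrt h}$$

answers. Choose the largest $m\ge0$ for which the right side is at most $k$. If there is none, take $m=0$, which uses no answers. In both cases $C_1(3/2)^{m+1}>k\sqrt h$, so the expected error is at most $6C_1/(k\sqrt h)$. ∎

### A.7 Proof of Theorem 3

**The estimator.** For $k=1$, any fixed probability measure satisfies the upper bounds. Let $k\ge2$, and put

$$k'=\lfloor k/2\rfloor,\qquad h=\min\Big\{1,\frac{\log n}{8k'}\Big\},\qquad\tau=\frac{n^{1/8}}{\sqrt k}.$$

For each question, apply Proposition 1 to the first $k'$ answers. The resulting statistics satisfy $\|\sum_z|S_z|\|_{L^2}\le n^{1/8}$, conditionally on $D$.

Let $\hat\rho$ be the empirical density matrix of the remaining answers, and let $\hat\lambda=\lambda_{\max}(\hat\rho)$. Then

$$\mathbb E(\hat\lambda-\Lambda^*)^2\le\mathbb E\|\hat\rho-R\|_F^2\le2/k.$$

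Let $\tilde z\in[0,1]$ be the projection of $z$ onto $[\hat\lambda-\tau,\hat\lambda+\tau]$. Writing $\boldsymbol\delta_x$ for a point mass, define $\hat P$ as the average over the $n$ questions of

$$\xi=\boldsymbol\delta_\Lambda\otimes\Big(\boldsymbol\delta_{\hat\lambda}+\sum_zS_z\,(\boldsymbol\delta_{\tilde z}-\boldsymbol\delta_{\hat\lambda})\Big).$$

Below we use that $n^{-1/8}k^{-1/2}\le C\varepsilon_{n,k}$.

**Bias.** Given $D$ and $\hat\lambda$, the mean of $\xi$ is the probability measure $\boldsymbol\delta_\Lambda\otimes\sum_zw_z\boldsymbol\delta_{\tilde z}$. Projection is 1-Lipschitz, so

$$|\tilde z-\Lambda^*|\le|z-\Lambda^*|+(|\hat\lambda-\Lambda^*|-\tau)_+.$$

Since $(x-\tau)_+\le x^2/(4\tau)$,

$$\mathbb E\sum_zw_z|\tilde z-\Lambda^*|\le\frac C{k'\sqrt h}+\frac1{2k\tau}\le C\varepsilon_{n,k}.$$

This bounds the bias of $\int\phi\,d\hat P$. It also bounds the $W_1$ distance between the second marginals of $\mathbb E\hat P$ and $P$.

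**Fluctuations.** We have $|\int\phi\,d\xi|\le1+\tau\sum_z|S_z|$. The standard deviation of $\int\phi\,d\hat P$ is therefore at most $(1+\tau n^{1/8})/\sqrt n\le C\varepsilon_{n,k}$.

The distribution function $F_\xi$ of the second marginal of $\xi$ satisfies

$$|F_\xi(x)|\le1+\mathbf 1\{|x-\hat\lambda|\le\tau\}\sum_z|S_z|.$$

Hence $\mathbb E\int_0^1F_\xi(x)^2\,dx\le2+4\tau n^{1/4}$. By Cauchy–Schwarz, the expected $W_1$ distance between the second marginals of $\hat P$ and $\mathbb E\hat P$ is at most

$$\Big(\frac{2+4\tau n^{1/4}}n\Big)^{1/2}=\Big(\frac2n+4\,n^{-1/2}\cdot n^{-1/8}k^{-1/2}\Big)^{1/2}\le C\varepsilon_{n,k}.$$

This proves both upper bounds.

**Lower bound: the first two terms.** We follow the moment-matching method of Cai and Low (2011) and Vinayak et al. (2019). Use the predictor (8). Then $\mathbb E|\Lambda^*-\Lambda|=1-\mathbb E\Lambda^*$, so it suffices to consider $\psi=\mathbb E\Lambda^*$.

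Let $m=\min\{k,\lceil\log n\rceil\}$ and $a=\sqrt{m/(16ek)}$, and take $\nu_0,\nu_1$ from (2). Let $X$ be uniform on $M$ distinct questions. Under prior $i\in\{0,1\}$, draw independent $u_x\sim\nu_i$ for these questions. Given $X=x$, let $Y=e_1$ with probability $(1+au_x)/2$ and $Y=e_2$ otherwise.

Under prior $i$, the target $\psi$ has standard deviation at most $M^{-1/2}$ and mean

$$\psi_i=\frac12+\frac a2\int|u|\,d\nu_i,\qquad\text{so that}\qquad\psi_1-\psi_0\ge\frac{ac_0}{2m}\ge\frac c{\sqrt{km}}.$$

Encode the $k$ answers to one question as signs $\sigma\in\{\pm1\}^k$. Their density with respect to the uniform law is $q_i(\sigma)=\int\prod_j(1+au\sigma_j)\,d\nu_i(u)$. Parseval's identity, moment matching and $\binom kj\le(ek/j)^j$ give

$$\|q_0-q_1\|_{L^2}^2\le4\sum_{j=m+1}^k\binom kja^{2j}\le\frac4{15}\,16^{-m}.$$

The total variation distance for one question is thus zero if $m=k$, and at most $4^{-m}/3\le1/(3n)$ otherwise.

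The $n$ sampled questions are distinct except with probability at most $n^2/M$. When they are distinct, their answer blocks are independent under each prior. So the two laws of the full data are within $1/3+n^2/M$ in total variation. By Le Cam's two-point argument, every estimator has worst-case mean absolute error at least

$$\frac{\psi_1-\psi_0}2\Big(\frac23-\frac{n^2}M\Big)-M^{-1/2}.$$

For large $M$, this is at least $c/\sqrt{km}$, which has the order of $k^{-1}+(k\log n)^{-1/2}$.

**Lower bound: the last term.** Keep the predictor (8) and use two questions. For the first, $Y=e_1$. For the second, $Y$ is uniform on $\{e_1,e_2\}$. Give the first question probability $1/2$ or $1/2+\eta$, where $\eta=1/(4\sqrt n)$.

The two values of $\psi$ differ by $\eta/2$. The Kullback–Leibler divergence between the two laws of the data is at most $4n\eta^2=1/4$. Pinsker's inequality and the same two-point argument give the lower bound $c/\sqrt n$. The larger of the two lower bounds is at least a constant multiple of $\varepsilon_{n,k}$. ∎
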